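# How Many POMDPs Are Hard to Learn? The Hausdorff Spectrum of Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average-reward learning in partially observable Markov decision processes (POMDPs) with unknown transition and observation probabilities and unobserved rewards. Xiong, Chen, Gao and Zhou obtained regret $O(T^{2/3}\sqrt{\log T})$ for this problem. We ask how large the set of models is on which regret must grow like $T^\gamma$. We give an algorithm with regret $O(\sqrt T\log^3T)$ on almost every model. For $\gamma\in(1/2,2/3)$, the models on which its regret exponent is at least $\gamma$ have Hausdorff dimension at most $d-4+2/\gamma$, where $d$ is the number of parameters. Both exponents are optimal. For one fixed reward function, every learning policy has exponent at least $\gamma$ on a set of at least this dimension, and on a set of positive measure when $\gamma<1/2$.

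## 1. Introduction

In a POMDP, the reward depends on a state that the agent cannot see. Xiong et al. (2022) study an agent who knows the reward function but sees no rewards, and who must learn the dynamics and the observation law. Their algorithms alternate exploration and exploitation and attain regret $O(T^{2/3}\sqrt{\log T})$. They trace the exponent to one feature of their analysis: the loss per exploitation period is linear in the estimation error. A quadratic loss would allow regret of order $\sqrt T$.

This suggests a question about the parameter space. *On how many models is the loss linear, quadratic, or in between, and how many models are hard to learn as a result?* Our answer has three parts.

The first concerns the formulation. We assign to a learning policy its regret exponent at each model, and measure the set of models with exponent at least $\gamma$ by its Hausdorff dimension. The best bound valid for all reward functions turns out to be exactly
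$$d-4+\frac2\gamma,\qquad \tfrac12<\gamma<\tfrac23 .$$
It decreases from full dimension at $\gamma=1/2$ to codimension one at $\gamma=2/3$.

The second concerns the algorithm. We keep the spectral exploration of Xiong et al. and let the data determine the length of each exploitation phase. This one rule attains the bound for all $\gamma$ simultaneously.

The third concerns the analysis, which faces two obstacles. For the upper bound, the optimal gain need not be convex in the model, and the optimally controlled belief process need not mix. We show by an iteration over scales that the gain is nevertheless locally almost convex. For the lower bound, isolated hard examples do not suffice. We fill an open set of models with curves along which optimal play reveals nothing. Along each curve, a decision threshold sweeps through a fractal set of beliefs.

### 1.1. Related Literature

The closest work is Xiong et al. (2022), which builds on the spectral estimators of Azizzadenesheli et al. (2016). Russo et al. (2025a,b) obtain regret $\tilde O(\sqrt T)$, first with a known observation model and then without one. In that line of work, the reward is a function of the observation. Chen et al. (2023) prove a $T^{2/3}$ lower bound for episodic multi-step revealing POMDPs. Demirci et al. (2025) give misspecification bounds that are linear in the model error. These results do not measure the set of hard models.

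Finite partial monitoring games have only the minimax exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al. 2014). Intermediate exponents occur in infinite games (Lattimore 2022) and under margin conditions on covariates (Goldenshluger and Zeevi 2009). Here they arise within a single finite model class. Their source is the fractal law of the belief, a phenomenon going back to Blackwell (1957); see also Jurgens and Crutchfield (2021).

We borrow several ideas. Quadratic losses lead to $\sqrt T$ regret in Rusmevichientong and Tsitsiklis (2010) and Mania et al. (2019). Perturbations that are invisible under the optimal controller drive the lower bound of Simchowitz and Foster (2020). For convex functions, the regularity that we need is described by Alexandrov's theorem and the dimension bounds of Buczolich and Seuret (2018). Our iteration over scales is modelled on energy methods for elliptic equations, and Lemma EC.4 uses a variation estimate in the style of Lasota and Yorke (1973).

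Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 constructs the hard models, and Section 6 concludes. Proofs are in the e-companion.

## 2. Problem Formulation

There are $M$ hidden states, $I$ actions and a finite observation set $\mathcal O$. In period $t$ the agent chooses $I_t$ and earns the unobserved reward $R(M_t,I_t)\in[0,1]$. The next state has law $P^{(I_t)}(M_t,\cdot)$, and the agent sees $O_{t+1}\sim\Omega(\cdot\mid M_{t+1},I_t)$.

The function $R$ is known and the model $\theta=(P,\Omega)$ is unknown. After the row-sum constraints, $\theta$ is a point of $\mathbb R^d$ with $d=IM(M+|\mathcal O|-2)$. We write $B(\theta,s)$ for the closed Euclidean ball.

### 2.1. The Belief MDP

Let $K_{io}=P^{(i)}\operatorname{diag}\Omega(o\mid\cdot,i)$, and let $|q|$ be the total mass of a nonnegative row vector $q$. At belief $b$, action $i$ produces observation $o$ with probability $|bK_{io}|$, and the belief becomes $bK_{io}/|bK_{io}|$. We extend $R(\cdot,i)$ linearly to beliefs.

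### 2.2. Assumptions

**Assumption 1.** All transition and observation probabilities are positive.

**Assumption 2.** For each $i$, the matrix $P^{(i)}$ is invertible and the distributions $\Omega(\cdot\mid m,i)$ are linearly independent.

**Assumption 3.** For each $i$, the probability of the first observation symbol is strictly increasing in $m$.

Let $\Theta^+$ be the set of models satisfying Assumption 1, and $\Theta$ the set satisfying all three. Both are open. When $|\mathcal O|\ge M$, the first two assumptions exclude a set of dimension at most $d-1$. The third makes explicit the labelling of states that Xiong et al. also require, since hidden rewards cannot identify labels.

**Proposition 1.** *Let $\theta\in\Theta^+$ have smallest transition probability $\epsilon$. There are a constant $\rho(\theta)$ and a function $v_\theta$ with $\|v_\theta\|_\infty\le1+1/\epsilon$ such that*
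$$\rho(\theta)+v_\theta(b)=\max_i\Big[R(b,i)+\sum_o|bK_{io}|\,v_\theta\big(bK_{io}/|bK_{io}|\big)\Big].\tag{1}$$

Results of this type are standard (Hsu et al. 2006). Summing (1) over time shows that $\rho(\theta)$ is the optimal gain. The *plug-in policy* $\pi[\theta]$ starts from the uniform belief, updates it under $\theta$, and plays a maximizer in (1).

### 2.3. Learning and Regret Exponents

For a possibly randomized, history-dependent policy $\pi$, define
$$\mathcal R_T^\pi(\theta)=\max_b\Big\{T\rho(\theta)-\mathbb E^\pi_{\theta,b}\sum_{t<T}R(M_t,I_t)\Big\},\qquad 
\gamma^\pi(\theta)=\limsup_{T\to\infty}\frac{\log\max\{1,\mathcal R^\pi_T(\theta)\}}{\log T},$$
where $b$ is the law of $M_0$. We study the sets
$$E^\pi_\gamma=\{\theta\in\Theta:\gamma^\pi(\theta)\ge\gamma\}.$$
They are Borel because $\rho$ is continuous (Section EC.2).

## 3. The SECE Learning Algorithm

We call the algorithm *Spectral Exploration and Certified Exploitation* (SECE).

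> **Algorithm 1.** For $k=1,2,\dots$, set $n_k=4^k$ and $\eta_k=k^{3/4}2^{-k}$.
>
> 1. Play each action for $n_k$ consecutive periods, and compute the spectral estimate $\hat\theta_k$ from these data. If $\hat\theta_k\notin\Theta^+$, go to the next episode.
> 2. Let $N_k$ be the largest $N\le n_k^2$ such that $\mathcal R_t^{\pi[\hat\theta_k]}(\theta')\le n_k$ for all $t\le N$ and all $\theta'\in B(\hat\theta_k,\eta_k)\cap\Theta^+$.
> 3. Run $\pi[\hat\theta_k]$ for $N_k$ periods.

### 3.1. Exploration: Spectral Estimation

We use the following guarantee (Xiong et al. 2022, Proposition 2, adapted from Azizzadenesheli et al. 2016).

**Proposition 2.** *For each $\theta\in\Theta$ there is a constant $C$ with the following property. Let $\delta\le1/2$ and $n\ge C\log(1/\delta)$. If each action is played for $n$ consecutive periods from any initial state, then with probability at least $1-\delta$ the spectral estimates have error at most $C\sqrt{\log(1/\delta)/n}$, up to a permutation of the states for each action.*

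We sort the states by Assumption 3 and project onto the row-sum constraints. For all large $k$, this gives
$$\mathbb P\big(|\hat\theta_k-\theta|>\eta_k\big)\le n_k^{-2}.\tag{2}$$

### 3.2. Exploitation: Certified Phase Lengths

Step 2 exploits until the possible loss equals the order of the exploration cost. A linear loss gives $N_k\approx n_k^{3/2}$, and a quadratic loss gives $N_k\approx n_k^2$. The agent need not know which case holds.

### 3.3. Discussion of the SECE Algorithm

SECE needs neither $T$ nor bounds on mixing rates or singular values. It does need oracles for planning and for the optimization in Step 2. We make no claim of computational efficiency.

## 4. Regret Analysis

The relevant local quantity is the distance of $\rho$ from affine functions. Put
$$\omega_k(\theta)=4^{-k}+\inf_{A\text{ affine}}\ \sup_{B(\theta,2^{-k})\cap\Theta^+}|\rho-A|,\qquad
\Phi_k(\theta)=4^{-k}\Big(k^2+\sum_{j=0}^k2^j\sqrt{\omega_j(\theta)}\Big).$$

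**Proposition 3 (Plug-in loss and almost convexity).** *For each compact $U\subset\Theta^+$ there are $C,k_0$ such that the following hold for $\theta\in U$ and $k\ge k_0$.*

*(a) If $|\hat\theta-\theta|\le2^{-k-1}$, then $\mathcal R_N^{\pi[\hat\theta]}(\theta)\le C+CN\big(\omega_k(\theta)+\Phi_k(\theta)\big)$ for all $N$.*

*(b) There is an affine $A$ with $A(\theta)=\rho(\theta)$ and $\rho\ge A-C\Phi_k(\theta)$ on $B(\theta,2^{-k})$.*

The error in (b) involves only square roots of the $\omega_j$. This allows the estimate to improve itself.

**Proposition 4 (Average flatness of the gain).** *For each compact $U\subset\Theta^+$, we have $\int_U\omega_k(\theta)\,d\theta=O(k^24^{-k})$.*

Say that $\theta$ has *loss modulus* $\psi$ if there is a constant $C$ such that, for all small $s$,
$$\mathcal R_N^{\pi[\hat\theta]}(\theta')\le C+CN\psi(s)\qquad\text{for all }N\text{ and all }\theta',\hat\theta\in B(\theta,s).$$

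**Theorem 1.** *Fix any reward function. Every $\theta\in\Theta^+$ has loss modulus $s$, and almost every $\theta$ has loss modulus $s^2\log^4(1/s)$. For $\beta\in(1,2)$, the models without loss modulus $s^\beta$ form a set of Hausdorff dimension at most $d-2+\beta$.*

**Theorem 2.** *For any reward function, SECE satisfies the following, with constants depending on $\theta$.*

*(a) $\mathcal R_T(\theta)=O(T^{2/3}\sqrt{\log T})$ for every $\theta\in\Theta$.*

*(b) $\mathcal R_T(\theta)=O(\sqrt T\log^3T)$ for almost every $\theta\in\Theta$.*

*(c) $\dim_HE_\gamma^{\rm SECE}\le d-4+2/\gamma$ for every $\gamma\in(1/2,2/3]$.*

A converse cannot hold for every reward function, since constant rewards give zero regret. However, one reward function works for all $\gamma$.

**Theorem 3.** *There is a reward function with two states, seven actions and five observations such that every learning policy $\pi$ satisfies the following.*

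*(a) $\dim_HE^\pi_\gamma\ge d-4+2/\gamma$ for every $\gamma\in(1/2,2/3)$.*

*(b) $E^\pi_\gamma$ has positive Lebesgue measure for every $\gamma<1/2$.*

For this reward function, the two theorems give
$$\min_\pi\dim_HE^\pi_\gamma=d-4+\frac2\gamma\quad\big(\tfrac12<\gamma<\tfrac23\big),\qquad
\min_\pi\ \operatorname*{ess\,sup}_{\theta\in\Theta}\gamma^\pi(\theta)=\frac12 .$$
SECE attains all these minima. Since the dimension is strictly decreasing in $\gamma$, the exponents of SECE meet every subinterval of $(1/2,2/3)$.

## 5. The Hard Models

Label the states $\pm1$ and identify a belief with its mean $x$. Write a model as
$$\mathbb E[M_{t+1}\mid M_t=m,I_t=i]=a_i+\lambda_im,\qquad\Omega(o\mid m,i)=p_{io}(1+my_{io}).$$
Action $i$ sends $x$ to the predicted mean $z=a_i+\lambda_ix$. Observation $o$ then has probability $p_{io}(1+zy_{io})$ and gives the posterior mean $z\oplus y_{io}$, where $z\oplus y=(z+y)/(1+zy)$.

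**Rewards.** The observations are $1,\dots,5$. The actions are a *test* $0$ and *treatments* $1^+,1^-,2,3,4,5$. Put $\mathcal I_1=\{1^+,1^-\}$ and $\mathcal I_j=\{j\}$ for $j\in\{0,2,3,4,5\}$.

Let $X_0=[0.03,0.94]$ and $X_5=-X_0$. Choose $y_1,\dots,y_4\in(0,1)$ so that the intervals $X_o=X_5\oplus y_o$ are disjoint subsets of $(0.94,1)$. This is possible because $\oplus$ is addition in the coordinate $\operatorname{artanh}x$.

Choose affine functions $\ell_0,\dots,\ell_5$ such that $\ell_5=0$ and $\ell_j$ is strictly the largest on $X_j$. Set $x^*=(-\frac13)\oplus y_1$ and $\ell_{1^\pm}(x)=\ell_1(x)\pm\zeta(x-x^*)$. Take $\zeta>0$ small enough that
$$\ell_i>\ell_{i'}\text{ on }X_j\qquad\text{for all actions }i\in\mathcal I_j,\ i'\notin\mathcal I_j.\tag{3}$$
With $\mu=9/20$, define
$$R(x,0)=\ell_0(x),\qquad R(x,5)=-\ell_0\big(\tfrac13+\mu(x+\tfrac13)\big),\qquad R(x,i)=\ell_i(x)-\ell_0(\tfrac13)\ \text{ otherwise}.$$
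Rescaling $R$ into $[0,1]$ does not change any exponent.

**Base models.** For $\lambda\in(0,\mu]$ and small $\sigma>0$, consider the following reference values.

- The test has $z=-\frac13+\lambda(x-\frac13)$. It has $(p_{05},y_{05})=(1,0)$ and $(p_{0o},y_{0o})=(0,y_o)$ for $o\le4$.
- Treatment 5 has $z=\frac13+\mu(x+\frac13)$. The other treatments have $z=\frac13$.
- Every treatment $i$ has $p_{io}=1/5$ and $y_{io}=\sigma(3-o)$.

Let $\mathcal V$ consist of the models $\vartheta\in\Theta$ whose coordinates $(a,\lambda,p,y)$ differ from these values by less than $\sigma^2$, with $a_0$ equal to its reference value. This is a nonempty, relatively open subset of a hyperplane.

**An invisible direction.** For $\vartheta\in\mathcal V$ and $|s|<\sqrt\sigma$, replace $a_0$ by $a_0+s$ and $\Omega(o\mid m,0)$ by $p_{0o}(1+(m-s)y_{0o})$. The probabilities of the test outcomes do not change. With $y=y_{0o}$, the posterior $z\oplus y$ becomes
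$$\varphi_{o,s}(z\oplus y)=\frac{(z+s)(1-sy)+y}{1+zy}.\tag{4}$$
The map $\varphi_{o,s}$ is affine, because the numerator is a linear combination of $z+y$ and $1+zy$. For each treatment $i\in\mathcal I_o$, replace its transition map by $x\mapsto a_i+\lambda_i\varphi_{o,s}^{-1}(x)$. Call the resulting model $\Gamma_s\vartheta$.

A test with outcome $o$, followed by a treatment in $\mathcal I_o$, now has the same observation law and final belief for every $s$. Only the hidden reward of the treatment changes.

For small $\sigma$, the map $(\vartheta,s)\mapsto\Gamma_s\vartheta$ is a diffeomorphism onto an open subset of $\Theta$. Its inverse reads $s$ from $a_0$ and applies $\Gamma_{-s}$.

The intuition for Theorem 3 is as follows. The beliefs at which the agent chooses between $1^+$ and $1^-$ include a fractal of adjustable dimension $\alpha$. If the decision threshold lies in this fractal, an error $\eta$ in $s$ costs about $\eta^{1+\alpha}$ per period. Detecting the error takes about $\eta^{-2}$ costly actions. Balancing the two gives exponent $2/(3+\alpha)$ on a set of dimension $d-1+\alpha$.

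## 6. Conclusion and Future Work

With hidden rewards, almost every POMDP can be learned with nearly square-root regret, and the harder models obey a sharp dimension bound. We have not determined whether some reward function forces exponent $1/2$ itself on a set of positive measure. We have also not optimized the logarithmic factors. An efficient version of the certificate in SECE would be useful.

---

# E-Companion

The positive constants $c,C$ may change from line to line.

## EC.1. Two Preliminary Lemmas

Let $b^\theta(h)$ be the belief after the action-observation history $h$, computed under $\theta$ from the uniform prior.

**Lemma EC.1.** *On compact subsets of $\Theta^+$, the first two derivatives of $\theta\mapsto b^\theta(h)$ are bounded uniformly in $h$.*

*Proof.* Use the coordinate $x=\log b$ modulo constants, with the oscillation norm. The update is
$$x'(m')=\log\sum_me^{x(m)}P^{(i)}(m,m')+\log\Omega(o\mid m',i).$$
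Its Jacobian in $x$ is a stochastic matrix whose $(m',m)$ entry is at least $\epsilon b(m)$. It therefore contracts oscillation by the factor $1-\epsilon$. The iterates stay in a compact set, where the first and second partial derivatives of the update are bounded. So the norms $D_1,D_2$ of the first two $\theta$-derivatives satisfy
$$D_1(t+1)\le(1-\epsilon)D_1(t)+C,\qquad D_2(t+1)\le(1-\epsilon)D_2(t)+C(1+D_1(t))^2 .$$
Both sequences are bounded. ∎

**Lemma EC.2.** *(a) If $A\ge0$ is affine on $B(0,r)$ and $|u|\le r/2$, then $A\le4A(u)$ on that ball.*

*(b) If $f$ is bounded and convex on $B=B(\theta,2r)$, then on $B(\theta,r)$ it is within $2^d(\operatorname{avg}_Bf-f(\theta))$ of an affine function.*

*Proof.* (a) The gradient has norm at most $A(0)/r$. Hence $A(u)\ge A(0)/2$ and $A\le2A(0)$.

(b) Subtract a supporting plane at $\theta$, so that $f\ge0=f(\theta)$. For $x\in B(\theta,r)$, Jensen's inequality gives $f(x)\le\operatorname{avg}_{B(x,r)}f\le2^d\operatorname{avg}_Bf$. ∎

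## EC.2. Proofs of Propositions 1 and 3

### EC.2.1. Proof of Proposition 1

Let $V_\beta$ be the optimal discounted value, extended homogeneously to nonnegative vectors, and let $\bar V$ be its maximum over beliefs. The function $F(q)=|q|\bar V-V_\beta(q)$ is nonnegative and superadditive, hence monotone. On beliefs it satisfies
$$F(b)=\min_i\Big[(1-\beta)\bar V-R(b,i)+\beta\sum_oF(bK_{io})\Big].$$
At a zero $b^\circ$ of $F$, the minimizing action has $\beta\sum_oF(b^\circ K_{io})\le1$. Since $bK_{io}\le b^\circ K_{io}/\epsilon$ for every belief $b$, we get $F(b)\le1+1/\epsilon$.

Uniformly bounded concave functions have a subsequence converging on the interior of the simplex. Take such a subsequence as $\beta\uparrow1$, along which $(1-\beta)\bar V$ also converges. All updated beliefs are interior, so the displayed equation gives convergence everywhere. The limit of $-F$ solves (1). ∎

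### EC.2.2. Proof of Proposition 3

Choose $k_0$ so that the closed $2^{-k_0}$-neighbourhood of $U$ lies in $\Theta^+$. A subscript $u$ refers to the model $\theta+u$. Thus $\rho_u=\rho(\theta+u)$ and $v_u(h)=v_{\theta+u}(b^{\theta+u}(h))$. Similarly, $r_u(h,i)$ is the conditional expected reward and $p_u(o\mid h,i)$ is the law of the next observation.

Run $\pi[\hat\theta]$ in the true model $\theta$ for $N$ periods from a uniform initial state. Let $\langle\cdot\rangle$ denote the expected time average along this trajectory.

**Step 1: an energy inequality.** For a bounded function $w$ of histories, set
$$\Lambda w(h,i)=w(h)-\sum_op_0(o\mid h,i)\,w(hio),\qquad\|w\|^2=\big\langle\operatorname{Var}_{o\sim p_0}w(hio)\big\rangle .$$
Then $\|\cdot\|$ is a seminorm. Telescoping gives $|\langle\Lambda w\rangle|\le2\|w\|_\infty/N$. The variance equals $\mathbb E[w(hio)^2]-(w(h)-\Lambda w)^2$, so telescoping also gives
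$$\|w\|^2\le2\|w\|_\infty\langle|\Lambda w|\rangle+\|w\|_\infty^2/N.\tag{5}$$

**Step 2: Bellman gaps of nearby models.** By (1),
$$\Delta_u(h,i):=\rho_u+v_u(h)-r_u(h,i)-\sum_op_u(o\mid h,i)\,v_u(hio)\ge0 .$$
Rewrite this as
$$\Delta_u=\rho_u+\Lambda v_u-g_u-c_u,\tag{6}$$
where
$$g_u=r_u+\sum_o(p_u-p_0)\,v_0(hio),\qquad c_u=\sum_o(p_u-p_0)\,(v_u-v_0)(hio).$$
By Lemma EC.1, $g_u$ has uniformly bounded first and second derivatives in $u$. Moreover, $p_u-p_0$ sums to zero and $|p_u-p_0|\le C|u|p_0$. The Cauchy–Schwarz inequality therefore gives
$$\langle|c_u|\rangle\le C|u|\,\|v_u-v_0\|.\tag{7}$$

For $k_0\le j\le k$, define
$$e_j=\sup_{|u|\le2^{-j}}\|v_u-v_0\|,\qquad\varepsilon_j=\omega_j(\theta)+2^{-j}e_j+1/N .$$
The function $G(u)=\langle\Delta_u\rangle$ is nonnegative. For $|u|\le2^{-j}$, (6) and (7) give
$$G(u)=\rho_u-\langle g_u\rangle+O(|u|e_j+1/N).\tag{8}$$
Thus $G$ is within $C\varepsilon_j$ of an affine function on this ball. Also $G(\hat\theta-\theta)=0$, because the policy is greedy for $\hat\theta$. Apply Lemma EC.2(a) to that affine function plus $C\varepsilon_j$. This yields
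$$G(u)\le C\varepsilon_j\qquad(|u|\le2^{-j}).\tag{9}$$

**Step 3: iteration over scales.** Take $|u|\le2^{-j-1}$ and $w=v_{2u}-2v_u+v_0$. Form the same second difference in (6). The $\Delta$-terms are nonnegative and are controlled by (9). The $\rho$-terms contribute at most $4\omega_j$, the $g$-terms contribute $O(4^{-j})$, and (7) controls the rest. Hence $\langle|\Lambda w|\rangle\le C\varepsilon_j$, and (5) gives $\|w\|\le C\sqrt{\varepsilon_j}$.

Since $2(v_u-v_0)=(v_{2u}-v_0)-w$, we obtain $2e_{j+1}\le e_j+C\sqrt{\varepsilon_j}$. For $Y_j=2^je_j$, this implies
$$Y_{j+1}\le Y_j+C\big(2^j\sqrt{\omega_j}+\sqrt{Y_j}+2^j/\sqrt N\big),\qquad Y_{k_0}\le C .$$
Let $Y=\max_{k_0\le j\le k}Y_j$. Sum these inequalities and use $Ck\sqrt Y\le Y/2+C^2k^2/2$. The result is $Y\le C(4^k\Phi_k+2^k/\sqrt N)$. Therefore
$$2^{-k}e_k\le C(\Phi_k+1/N).\tag{10}$$

**Step 4: conclusions.** The regret from the uniform initial state is $NG(0)+O(1)$. By (9) and (10), it is at most $C+CN(\omega_k+\Phi_k)$. It is also the average of the regrets from the $M$ individual states, each of which is at least $-C$ by (1). This proves (a).

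For (b), take $\hat\theta=\theta$ and $N=4^k$, so that $G(0)=0$. Let $\xi$ be the gradient of $\langle g_u\rangle$ at $u=0$. By (8) and (10),
$$0\le G(u)-G(0)=\rho_u-\rho_0-\xi\cdot u+O(\Phi_k)\qquad(|u|\le2^{-k}).\qquad∎$$

Taking $\hat\theta=\theta$ and $N\to\infty$ in (8), with the trivial bound $e_j\le C$, gives $\rho_u\ge\rho_0-C|u|$. Hence $\rho$ is locally Lipschitz. In particular, $\omega_k$ is continuous on any given compact set when $k$ is large.

## EC.3. Proof of Proposition 4

If $|\theta'-\theta|\le2^{-k}$, inclusion of balls gives
$$\omega_j(\theta')\le\omega_{j-1}(\theta)\quad(1\le j\le k),\qquad\Phi_k(\theta')\le C\Phi_k(\theta).\tag{11}$$
Let $B=B(\theta,2^{-k-1})$, and let $f$ be the supremum of the affine functions given by Proposition 3(b) at the points of $B$. Then $f$ is convex, and $\rho\le f\le\rho+C\Phi_k(\theta)$ on $B$. Lemma EC.2(b) gives
$$\omega_{k+2}(\theta)\le2^d\big(\operatorname{avg}_B\rho-\rho(\theta)\big)+C\Phi_k(\theta).$$

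Integrate this against a smooth $\chi\ge0$ that has compact support in $\Theta^+$ and equals one on $U$. Averaging over balls is self-adjoint, so
$$\int\chi\,(\operatorname{avg}\rho-\rho)=\int\rho\,(\operatorname{avg}\chi-\chi)=O(4^{-k}).$$
Put $A_k=4^k\int\chi\,\omega_k$. By Cauchy–Schwarz, for a sufficiently large $k_0$ and all $k\ge k_0$,
$$A_{k+2}\le C\Big(k^2+\sum_{j=k_0}^k\sqrt{A_j}\Big).$$
Choose $D$ large enough to cover the first two terms and to satisfy $C(1+\sqrt D)\le D$. Induction gives $A_k\le Dk^2$. ∎

## EC.4. Proofs of Theorems 1 and 2

### EC.4.1. Proof of Theorem 1

Let $\psi(s)$ be $s^\beta$ with $1\le\beta<2$, or $s^2\log^4(1/s)$. If $\omega_k(\theta)=O(\psi(2^{-k}))$, direct summation shows that $\Phi_k(\theta)=O(\psi(2^{-k}))$. Given $\theta',\hat\theta\in B(\theta,s)$, choose $k$ with $2s\le2^{-k-1}<4s$. Proposition 3(a) at $\theta'$, together with (11), shows that $\theta$ has loss modulus $\psi$. It remains to bound $\omega_k$.

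Lipschitz continuity gives $\omega_k=O(2^{-k})$ everywhere. By Proposition 4, $\sum_k4^k\omega_k/k^4$ is finite almost everywhere. Hence $\omega_k=O(k^44^{-k})$ almost everywhere.

Now fix a compact $U\subset\Theta^+$ and let $S_k=\{\theta\in U:\omega_k(\theta)>2^{-\beta k}\}$. Take a maximal $2^{1-k}$-separated subset of $S_k$. The open balls of radius $2^{-k}$ about its points are disjoint, and $\omega_{k-1}>2^{-\beta k}$ on them by (11). By Proposition 4, there are $O(k^22^{(d-2+\beta)k})$ such balls. The balls of twice the radius cover $S_k$. Thus $\limsup_kS_k$ has zero $t$-dimensional Hausdorff measure for every $t>d-2+\beta$. Countably many compact sets cover $\Theta^+$, which completes the proof. ∎

### EC.4.2. Proof of Theorem 2

Let $\theta$ have one of these loss moduli $\psi$. For large $k$, on the event $|\hat\theta_k-\theta|\le\eta_k$, the confidence ball contains $\theta$ and lies in $B(\theta,2\eta_k)$. Since $\psi(\eta_k)\ge1/n_k$, Step 2 then gives
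$$N_k\ge\underline N_k:=c\,n_k/\psi(\eta_k).$$

Condition on the history and hidden state at the start of an exploitation phase. On the same event, the certificate bounds the expected regret of that phase by $n_k$, even if the phase is cut off at time $T$. By (2), the complementary event contributes at most one. So episode $k$ costs $O(n_k)$ in expectation.

Let $k$ be the first sufficiently large index with $\underline N_k\ge T$. A later episode begins before time $T$ with probability at most $n_k^{-2}=O(1/T)$. Hence $\mathcal R_T(\theta)=O(n_k)$. The inequality $\underline N_{k-1}<T$ gives
$$n_k=O\big((T\log^{3\beta/4}T)^{2/(2+\beta)}\big)\quad\text{if }\psi=s^\beta,$$
and $n_k=O(\sqrt T\log^{11/4}T)$ if $\psi=s^2\log^4(1/s)$. This proves (a) and (b).

A model in $E_\gamma^{\rm SECE}$ therefore lacks loss modulus $s^\beta$ for every $\beta\in(2/\gamma-2,2)$. Apply Theorem 1 and let $\beta\downarrow2/\gamma-2$ to obtain (c). ∎

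## EC.5. Proof of Theorem 3

We use the construction of Section 5 and put $\kappa=\lambda\mu\le0.2025$. In Sections EC.5.1 and EC.5.2, constants depend only on $\lambda$ and the fixed choices defining $R$. Throughout, $\sigma$ is sufficiently small.

### EC.5.1. The optimal policy

At the reference values, the test sends $[-1,1]$ into $[-\frac{14}{15},-\frac1{30}]$, and each treatment sends it into $[\frac1{30},\frac{14}{15}]$. Hence, in every $\Gamma_s\vartheta$ and from any belief, a treatment leads into $X_0$ and a test with outcome $o$ leads into $X_o$. The region of the belief is thus determined by the history alone.

Call a period $t\ge1$ a *deviation* if the belief is in $X_j$ and the action is not in $\mathcal I_j$. Count period 0 as a deviation too.

For $x\in X_0$, let $\nu_o(x)$ and $\xi_o(x)$ be the probability of test outcome $o$ and its posterior in $\vartheta$. For a treatment $i\in\mathcal I_o$, let $L_iW(x)$ be the expected value of $W$ at the belief reached by applying $i$ at $\xi_o(x)$ in $\vartheta$. By construction, the same $\nu_o$ and $L_i$ describe a test and its treatment in every $\Gamma_s\vartheta$. The two-period Bellman operator without deviations is therefore
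$$\mathcal T_sW(x)=\ell_0(x)+\sum_o\nu_o(x)\max_{i\in\mathcal I_o}\big[R(\varphi_{o,s}(\xi_o(x)),i)+L_iW(x)\big].$$

**Lemma EC.3.** *There is a function $W_s$ on $X_0$ with $W_s(\frac13)=\ell_0(\frac13)$, $\operatorname{Lip}(W_s-\ell_0)=O(\sqrt\sigma)$ and*
$$\mathcal T_sW_s=W_s+2\rho(\Gamma_s\vartheta).\tag{12}$$
*It extends to a solution of (1) on $\bigcup_jX_j$ for which every deviation at a time $t\ge1$ has Bellman gap at least a constant $c_0>0$.*

*Proof.* Let $W=\ell_0+w$, with $w(\frac13)=0$ and $\operatorname{Lip}w\le1$. Outcomes $o\le4$ contribute $O(\sigma^2)$ to $\mathcal T_sW$, in both the supremum and Lipschitz norms. For $o=5$, the expected posterior equals the prediction, so $L_5\ell_0=\ell_0(a_5+\lambda_5\xi_5)$. This cancels the reward up to $O(\sqrt\sigma)$ in both norms. Also $\operatorname{Lip}(L_5w)\le(\kappa+O(\sigma))\operatorname{Lip}w$. Thus
$$\operatorname{Lip}(\mathcal T_sW-\ell_0)\le\tfrac12\operatorname{Lip}w+O(\sqrt\sigma).$$
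After subtracting a constant, $\mathcal T_s$ maps the compact convex set $\{\ell_0+w:w(\frac13)=0,\ \operatorname{Lip}w\le C\sqrt\sigma\}$ continuously into itself. Schauder's theorem gives $\mathcal T_sW_s=W_s+2\rho_s$ with $\rho_s=O(\sqrt\sigma)$.

Set $v=W_s$ on $X_0$. On $X_o$ with $o\ge1$, set
$$v(x)=\max_{i\in\mathcal I_o}\big[R(x,i)+\mathbb E\,W_s(\text{next belief})\big]-\rho_s .$$
By the definition of $R$, for every action $i$ and belief $x$,
$$R(x,i)+\mathbb E\,v(\text{next belief})=\ell_i(x)+O(\sqrt\sigma).$$
By (3), deviations are worse by a fixed margin. So $(\rho_s,v)$ solves (1) on $\bigcup_jX_j$. This set contains all beliefs after period 0, so $\rho_s$ is the optimal gain. ∎

Let $f_o:X_0\to X_0$ be the belief update for the sequence consisting of a test, outcome 5, treatment 5 and observation $o$. It does not depend on $s$. Its derivative lies in $[\kappa_-,\kappa_+]$, where $\kappa_\pm=\kappa\pm C\sigma$.

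In the coordinate $x=\frac13+\frac89\sigma\tau$, let $J=\{|\tau|\le3\}$. Expanding $z\oplus y=z+y(1-z^2)+O(y^2)$ gives, on $J$,
$$f_o(\tau)=\kappa\tau+3-o+O(\sigma).\tag{13}$$
Hence $f_o(J)\subset J$, and each point lies in at most two of these images. The updates for the other treatments are $3-o+O(\sigma)$, so they also map $J$ into $J$.

The advantage of $1^+$ over $1^-$, after a test at $x$ with outcome 1, is
$$\Psi_s(x)=2\zeta\big(\varphi_{1,s}(\xi_1(x))-x^*\big)+(L_{1^+}-L_{1^-})W_s(x).$$

**Lemma EC.4.** *For $x\in J$ and $|s|<\sqrt\sigma$, the difference quotients of $\Psi_s(x)$ in each variable lie in a fixed interval $[c,C]$. There is a bi-Lipschitz map $x\mapsto s(x)$ on $J$ with $\Psi_{s(x)}(x)=0$.*

*Proof.* By (4), both partial derivatives of the first term of $\Psi$ lie between positive constants. The second term has Lipschitz constant $O(\sigma^2)$ in $x$, because $|\lambda_{1^\pm}|<\sigma^2$. This proves the claim for $x$.

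For the claim in $s$, let $w=W_s-W_{s'}$ and $\delta=|s-s'|$. Let $V<\infty$ be the total variation of $w$ on $J$. Since $w(\frac13)=0$, we have $\sup_J|w|\le V$. Subtract the two equations (12), and use the following bounds on $J$.

- Each reward difference has supremum $O(\delta)$ and variation $O(\sigma\delta)$, since $J$ has length $O(\sigma)$.
- Each $L_iw$ has supremum and variation $O(V)$, since the belief updates are monotone.
- The variation of $L_5w$ is at most $(\frac25+O(\sigma))V$. Indeed, its weights are $\frac15+O(\sigma)$ with variation $O(\sigma)$, and the images $f_o(J)$ overlap at most twice.
- The maximum for $o=1$ equals the value of $1^-$ plus $(\Psi_s)_+$. The variation of $(\Psi_s)_+-(\Psi_{s'})_+$ is at most the variation plus the supremum norm of $\Psi_s-\Psi_{s'}$, which is $O(\delta+V)$. To see this, split $J$ into the intervals where neither, one, or both of these continuous increasing functions are positive.

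The weights $\nu_1,\dots,\nu_4$ and $1-\nu_5$ have supremum and variation $O(\sigma^2)$. Combining these bounds gives
$$V\le\big(\tfrac25+O(\sigma)\big)V+O(\sigma\delta).$$
So $V=O(\sigma\delta)$, and the second term of $\Psi$ is $O(\sigma)$-Lipschitz in $s$. This proves the claim for $s$.

Finally, $\Psi_0=O(\sigma)$ on $J$. Hence each $x\in J$ has a unique zero $s(x)=O(\sigma)$, and the two-sided bounds make $s(\cdot)$ bi-Lipschitz. ∎

### EC.5.2. Information requires deviations

Fix a policy and the uniform initial belief. Let $\mathbb P_s$ be the law of the $T$-period history in $\Gamma_s\vartheta$, and let $D_T$ be the number of deviations.

**Lemma EC.5.** $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le C|s-s'|^2\,\mathbb E_sD_T$.

*Proof.* Let $z_t^s$ be the predicted mean after choosing $I_t$, with $s$ subtracted if $I_t=0$. The next observation has probabilities $p_{io}(1+z_t^sy_{io})$, where $i=I_t$ and the parameters are those of $\vartheta$.

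Along a fixed history, write $z^s_{t+1}=F_t^s(z_t^s)$. If $t+1$ is not a deviation, then $F_t^s$ does not depend on $s$. Otherwise it is $C$-Lipschitz in $s$.

Each $F_t^s$ is $\frac12$-Lipschitz in $z$. Indeed, the Bayes step $x=z\oplus y$ has derivative $(1-x^2)/(1-z^2)$. This is at most $1+O(\sigma)$, because either $y=O(\sigma)$ or $|x|\ge|z|$. The remaining affine maps have combined slope at most $\mu+O(\sqrt\sigma)$ in absolute value. Hence
$$|z_t^s-z_t^{s'}|\le C|s-s'|\sum_{\text{deviations }t'\le t}2^{t'-t},$$
and so $\sum_{t<T}|z_t^s-z_t^{s'}|^2\le C|s-s'|^2D_T$.

The factors $1+zy_{io}$ are bounded below, so each conditional divergence is at most $C|z_t^s-z_t^{s'}|^2$. The chain rule completes the proof. ∎

### EC.5.3. A two-point argument

Let $\alpha=\log5/\log(1/\kappa)$, and suppose that $\gamma>0$ satisfies $\alpha<2/\gamma-3$. Put $q=\frac15-C\sigma$. For small $\sigma$,
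$$q\,\kappa_-\,\kappa_+^{-2(1-\gamma)/\gamma}>1.\tag{14}$$
Fix $\vartheta\in\mathcal V$. Constants may now depend on $\sigma$ and $\vartheta$.

For a word $\mathbf w=w_1\cdots w_m$, let $J_{\mathbf w}=f_{w_1}\circ\dots\circ f_{w_m}(J)$. Define
$$K=\bigcap_m\bigcup_{|\mathbf w|=m}J_{\mathbf w},\qquad
Z_n=\big\{x\in K:\mathcal R_T^\pi(\Gamma_{s(x)}\vartheta)\le T^\gamma\text{ for all }T\ge n\big\}.$$

**Lemma EC.6.** *For fixed $n$ and every sufficiently long word $\mathbf w$, the set $Z_n$ does not meet both $J_{\mathbf w1}$ and $J_{\mathbf w5}$.*

*Proof.* Suppose it contains $x\in J_{\mathbf w1}$ and $x'\in J_{\mathbf w5}$, where $|\mathbf w|=m$. Put $s=s(x)$ and $s'=s(x')$. By (13), the interval $J_{\mathbf w3}$ lies between $x'$ and $x$, at distance at least $c\kappa_-^m$ from both. Lemma EC.4 gives $|s-s'|\le C\kappa_+^m$ and
$$\Psi_s\le-c\kappa_-^m,\qquad\Psi_{s'}\ge c\kappa_-^m\qquad\text{on }J_{\mathbf w3}.\tag{15}$$

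Regret from the uniform belief equals the expected sum of Bellman gaps up to $O(1)$. By Lemma EC.3, therefore, $\mathbb E_sD_T\le CT^\gamma$ for $T\ge n$. Take $T=\lfloor c_1\kappa_+^{-2m/\gamma}\rfloor$ with $c_1$ small. Lemma EC.5 and Pinsker's inequality show that $\mathbb P_s$ and $\mathbb P_{s'}$ are within $1/4$ in total variation.

Choose $n_0$ with $f_3^{n_0}(X_0)\subset f_3(J)$. This is possible because $f_3$ is a contraction whose fixed point is interior to $J$. Divide periods $1,\dots,T-1$ into blocks of length $2(m+n_0)+3$, discarding any remainder. In a block without deviations, tests and treatments alternate.

Starting from the first test of such a block, consider the following pattern. The first $m+n_0$ tests have outcome 5, and the treatments after them produce the observations
$$\underbrace{3,\dots,3}_{n_0},\ w_m,\dots,w_1 .$$
The next test has outcome 1. In both models, this last test is taken at a belief in $J_{\mathbf w3}$. Call the ensuing choice between $1^+$ and $1^-$ *critical*.

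Mark a block if it contains a deviation or a critical choice. As long as no deviation has occurred, outcome 5 has conditional probability $1-O(\sigma^2)$, each treatment observation has probability $\frac15+O(\sigma)$, and outcome 1 has probability at least $c$. Hence each block is marked with conditional probability at least $cq^m$, whatever the past.

The number of marked blocks therefore dominates a binomial variable. By (14), $Tq^m/m\to\infty$. So with $\mathbb P_{s'}$-probability at least $3/4$, at least $H=c\,Tq^m/m$ blocks are marked.

Let $\mathcal E$ be the event that at least $H/2$ blocks contain a deviation or a critical choice of $1^+$. Let $\mathcal E'$ be the event that at least $H/2$ blocks contain a critical choice of $1^-$. Then $\mathbb P_{s'}(\mathcal E\cup\mathcal E')\ge3/4$, and so $\mathbb P_s(\mathcal E)+\mathbb P_{s'}(\mathcal E')\ge1/2$. Lemma EC.3 and (15) now give
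$$2T^\gamma\ge\mathcal R^\pi_T(\Gamma_s\vartheta)+\mathcal R^\pi_T(\Gamma_{s'}\vartheta)\ge c\,T(q\kappa_-)^m/m-C .$$
For large $m$, this contradicts (14). ∎

### EC.5.4. Completing the proof

By Lemma EC.6, only $O(4^m)$ intervals $J_{\mathbf w}$ with $|\mathbf w|=m$ meet $Z_n$. Each has length $O(\kappa_+^m)$. Hence $Z=\bigcup_nZ_n$ satisfies, for small $\sigma$,
$$\dim_HZ\le\frac{\log4}{\log(1/\kappa_+)}<\min\{1,\alpha_-\},\qquad\alpha_-:=\frac{\log5}{\log(1/\kappa_-)}.\tag{16}$$
For every $x\in K\setminus Z$, the model $\Gamma_{s(x)}\vartheta$ lies in $E^\pi_\gamma$. Let $J'=\{|\tau|\le5/2\}$.

**(a)** Let $\gamma\in(1/2,2/3)$. Choose any $\alpha\in(0,2/\gamma-3)$, and choose $\lambda$ so that $\kappa=5^{-1/\alpha}<1/5$. By (13), the five intervals $f_o(J')$ are disjoint and lie in $J'$. Their level-$m$ images are therefore separated by gaps of at least $c\kappa_-^m$. Giving each image mass $5^{-m}$, the mass distribution principle shows that $\dim_HK\ge\alpha_-$.

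By (16) and Lemma EC.4, the section $\{s:\Gamma_s\vartheta\in E^\pi_\gamma\}$ has dimension at least $\alpha_-$ for every $\vartheta\in\mathcal V$. For a set $E\subset\mathbb R^{d-1}\times\mathbb R$ with sections $E_\vartheta$, Eilenberg's inequality (Mattila 1995, Theorem 7.7) states that
$$\int^*\mathcal H^t(E_\vartheta)\,d\vartheta\le C\,\mathcal H^{d-1+t}(E).$$
Since $(\vartheta,s)\mapsto\Gamma_s\vartheta$ is a diffeomorphism, it follows that $\dim_HE^\pi_\gamma\ge d-1+\alpha_-$. The reward function depends on neither $\sigma$ nor $\lambda$. We may therefore let $\sigma\downarrow0$ and then $\alpha\uparrow2/\gamma-3$, which gives $\dim_HE^\pi_\gamma\ge d-4+2/\gamma$.

**(b)** It suffices to treat $0<\gamma<1/2$. Choose $\kappa$ slightly above $1/5$, so that $1<\alpha<2/\gamma-3$. This is allowed because $\mu^2>1/5$. By (13), the intervals $f_o(J')$ now cover $J'$, so $J'\subset K$. The set $Z$ is Lebesgue null by (16). Hence every section $\{s:\Gamma_s\vartheta\in E^\pi_\gamma\}$ has positive measure, and Fubini's theorem completes the proof. ∎
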